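# Independent Noise in Query Sizes Lowers the Minimax Regret of LLM Caching

Claude

*Autonomous unpublished manuscript*

## Abstract

A response cache for a large language model (LLM) must learn which queries are popular and expensive, although it sees a cost only on a miss. With unequal query sizes, the best cache solves a knapsack problem. We show that unequal sizes can make learning easier, and we determine by how much.

Suppose that arrivals are i.i.d., costs lie in $[0,1]$, the number of queries is unrestricted, and at most $\ell\le T$ queries fit in the cache. Popularities, cost distributions and base sizes are arbitrary. Each size is then multiplied, once, by an independent factor uniform on $[1,1+\sigma]$, where $0<\sigma\le1$. In the batch setting, the minimax expected regret against the exact knapsack optimum is, up to a factor $O(\log^2T)$,

$$\min\Big\{\sqrt{\ell T},\ \sqrt{T/\sigma}+(\ell^2T/\sigma)^{1/3}\Big\}.$$

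The same holds in the stream setting when $T\ge\ell^4$. At such horizons and for fixed $\sigma$, the rate depends on neither the cache size nor the number of queries, whereas equal sizes force regret $\Omega(\sqrt{\ell T})$. We prove corresponding upper and lower bounds for independent sizes with any concave anti-concentration profile.

## 1 Introduction

An LLM service can answer a repeated query from a cache and avoid the cost of generating the response again. The worth of a cache entry is its popularity times its mean cost, and both must be learned online. A hit reveals no cost, so the service learns about a query's cost only while that query is left out.

Anonymous (n.d.) studied this problem with heterogeneous query sizes. That paper combines lower confidence bounds with a knapsack oracle and states a regret bound of $\tilde O(\ell\sqrt T/p^*)$. Here $\ell$ is the largest number of queries that fit together, and $p^*$ is the smallest popularity. Yang et al. (2025) improved the bound to $\tilde O(\sqrt{N\ell T})$ for $N$ queries. Both papers compare with the $\Omega(\sqrt T)$ lower bound of Zhu et al. (2023). Both treat heterogeneity as a difficulty, and aim to do no worse than with equal sizes.

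We ask whether heterogeneity can reduce the regret. A hard instance needs many caches of almost equal value. Equal sizes make this easy to arrange, because any query can replace any other. If response lengths have an idiosyncratic random part, then value per token tends to differ between queries, and most replacements become clearly good or clearly bad.

This observation does not settle the question. The benchmark is the exact knapsack optimum, which does not rank queries by value per token. Noise in the sizes also creates no gap in value, so exponentially many caches may remain optimal.

Our contributions are as follows.

**Smoothed model and rate.** Popularities and cost distributions are fixed first. Sizes are then drawn independently, and each falls in any window of relative width $z$ with probability at most $\omega(z)$, for a concave function $\omega$. Let $\theta$ solve

$$\theta=\omega\Big(\frac1\ell+\sqrt{\frac{\ell}{\theta T}}\Big).\tag{1}$$

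For bounded costs, $T\ge\ell$ and an unrestricted number of queries, the batch minimax regret is $\tilde\Theta(\sqrt{\theta\ell T})$. When $T\ge\ell^4$, the batch and stream minimax regrets are both $\tilde\Theta(\sqrt{\ell\,\omega(1/\ell)\,T})$. In effect, only queries whose sizes agree to within a factor $1+1/\ell$ count towards the dimension of the problem.

**Lower bound.** For every $\omega$ we construct instances that force regret $\Omega(\sqrt{\theta\ell T})$. The bound holds even if the learner knows all sizes and popularities and observes costs on hits.

**Algorithms and analysis.** Lower confidence bounds and a knapsack oracle attain these rates without knowledge of $\omega$. The main step is a structural property of knapsacks with arbitrary values and random sizes. With high probability, a nearly optimal cache can omit many optimal queries of comparable value only by using a single much more valuable query. The size of that query must then lie in a narrow window determined by the other sizes, which is unlikely.

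## 2 Related work

Zhu et al. (2023) introduced online LLM caching with unknown costs and analyzed it for equal sizes. Liu et al. (2025) sharpened the equal-size analysis through combinatorial bandits. Our model, the batch and stream settings, and the recommended cache come from Anonymous (n.d.). Yang et al. (2025) added variance-sensitive confidence bounds and oracle calls triggered by observation counts, and we use both ideas. In full, their bound is $\tilde O(\sqrt{N\min\{\ell,N-\ell_{\min}\}T})$, where $\ell_{\min}$ is the least cardinality of a maximal cache. It is the best earlier worst-case bound for heterogeneous sizes that we know. Semantic caching, in which an entry can serve similar queries, is a different extension (Atalar et al., 2026).

Smoothed analysis is due to Spielman and Teng (2004). Beier and Vöcking (2004; 2006) developed it for the running time of knapsack and other binary programs, including programs with random constraint coefficients. Friedlander (2026) studies the stability of an optimum under a perturbed objective. Our Lemma 2 ends with the threshold argument of the isolation lemma (Mulmuley et al., 1987), which Beier and Vöcking also use. The idea of a knapsack core goes back to Balas and Zemel (1980), and Goldberg and Marchetti-Spaccamela (1984) analyzed cores when both values and sizes are random. We need to control all nearly optimal solutions when the values are arbitrary.

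In contextual bandits, margin conditions and perturbed contexts are known to help learning (Goldenshluger and Zeevi, 2009; Kannan et al., 2018). Our Lemma 1 is a dispersion estimate in the spirit of Balcan et al. (2018). We sum confidence widths as in combinatorial semi-bandits (Kveton et al., 2015), and we finish with a self-bounding step of the kind used by Zimmert and Seldin (2021). The stream algorithm uses the rent-or-buy rule (Karlin et al., 1988).

## 3 Smoothed Size-aware Caching Bandit Setting

**Queries and costs.** Let $\mathcal Q$ be a finite set. In each of $T$ independent rounds, a query $q_t$ is drawn from an unknown distribution $P$. Its cost is drawn from an unknown distribution on $[0,1]$ with mean $C^*(q_t)$. The *value* of $q$ is $v(q)=P(q)C^*(q)$. We extend functions on queries additively to sets, so $v(\mathcal Q)\le1$.

**Random sizes.** Each query has a size $S(q)>0$, drawn once before the first round. The sizes are independent of one another and of all arrivals and costs. Their distributions may differ between queries. For a capacity $M$, the feasible caches are $\mathfrak J=\{\mathcal M:S(\mathcal M)\le M\}$.

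**Assumption 1.** *Almost surely, every feasible cache has at most $\ell$ queries, where $\ell$ is a positive integer and $T\ge\max\{\ell,2\}$.*

**Assumption 2.** *There is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(1)=1$ such that*

$$\Pr[(1-z)s\le S(q)\le s]\le\omega(z)\qquad\text{for all } q,\ s>0,\ z\in[0,1].$$

We call $\omega$ a *profile*. The profile $\omega\equiv1$ allows arbitrary deterministic sizes.

**Feedback and updates.** The learner chooses $\mathcal M_t\in\mathfrak J$ before round $t$, starting from $\mathcal M_1=\emptyset$. It always sees $q_t$. On a miss it also sees the cost and the size. In the *batch* setting, $\mathcal M_t$ may contain any previously processed queries. In the *stream* setting, $\mathcal M_{t+1}\subseteq\mathcal M_t\cup\{q_t\}$.

**Learning objective.** Let $\mathcal M^*$ maximize $v$ over $\mathfrak J$ for the realized sizes, with ties broken by a fixed rule. Define

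$$\Delta(\mathcal M)=v(\mathcal M^*)-v(\mathcal M),\qquad \mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Delta(\mathcal M_t).$$

The expectation includes the sizes. The minimax regret is taken over all instances that satisfy Assumptions 1 and 2, with any finite number of queries.

**Comparison with previous work.** The random draw of sizes is our addition to the model. Expensive queries may still tend to be long, because the distribution of $S(q)$ depends on $q$. What we exclude is that popularities or costs depend on the realized noise. We assume bounded costs, and we need no lower bound on costs or popularities.

## 4 Algorithm

### 4.1 Batch algorithm

**Lower confidence bound.** We estimate $v(q)$ directly. Let $n_t(q)$ be the number of rounds $s\le t$ with $q\notin\mathcal M_s$, whether or not $q$ was requested. Let $Y_t(q)$ be the total cost paid for $q$ in those rounds. Put $\Lambda=8\ln(2T)$.

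Every query has an index $I(q)$, initially zero. A *refresh* after round $t$ sets

$$I(q)\leftarrow\max\Big\{I(q),\ \frac{\big(\sqrt{Y_t(q)}-2\sqrt\Lambda\big)_+^2}{n_t(q)}\Big\}\quad\text{for all }q.$$

It then calls an exact knapsack oracle to maximize $I$ over $\mathfrak J$. Only queries with positive index are passed to the oracle. Each of them has missed before, so its size is known.

**Refresh schedule.** We refresh after round $t$ if $t\in\{1,2,4,\dots\}$. We also refresh if $n_t(q)>4n_r(q)$ for some $q$, where $r$ is the time of the previous refresh. Write $I_t$ for the index in force in round $t$, and let $G_t=\max_{\mathcal M\in\mathfrak J}I_t(\mathcal M)$.

> **Algorithm 1.** In each round $t\ge2$, use the oracle's latest output as $\mathcal M_t$.

### 4.2 Stream algorithm

In the stream setting, adopting a new cache can cost up to $\ell$ misses. We therefore keep a recommendation until its accumulated estimated loss reaches $\ell$.

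> **Algorithm 2.** Keep the cache empty for the first $n_0=\lceil\min\{\ell^2,\ell^{3/5}T^{2/5}\}\rceil$ rounds. Then let the recommendation $\hat{\mathcal M}$ be the oracle's latest output, and set a counter to zero. In each round $t>n_0$:
>
> 1. Add $G_t-I_t(\hat{\mathcal M})$ to the counter.
> 2. If the counter is at least $\ell$, reset it, replace $\hat{\mathcal M}$ by the oracle's latest output, and evict all queries outside $\hat{\mathcal M}$.
> 3. Serve $q_t$. If it misses and belongs to $\hat{\mathcal M}$, store it.

Both algorithms use $T$, and Algorithm 2 also uses $\ell$. Neither uses $\omega$ or $|\mathcal Q|$.

### 4.3 Regret Analysis

Equation (1) has a unique solution $\theta\in(0,1]$, because its right side is continuous and nonincreasing in $\theta$, is at most $1$, and equals $1$ near zero. Write

$$\Gamma=\sqrt{\theta\ell T}.$$

All implied constants below are absolute.

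**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 makes $O(\ell\log^2T)$ oracle calls and satisfies $\mathrm{Reg}(T)=O(\Gamma\log^2T)$.*

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 obeys the stream constraint, makes $O(\ell\log^2T)$ oracle calls, and satisfies*

$$\mathrm{Reg}(T)=O\Big(\big(\Gamma+\min\{\ell^2,\ell^{3/5}T^{2/5}\}\big)\log^2T\Big).$$

Call a distribution $\nu$ on $[1,\infty)$ *tight for $\omega$* if it satisfies the inequality in Assumption 2 and $\nu([1,1+z])\ge\omega(z)/3$ for all $z\in[0,1]$.

**Theorem 3.** *Every profile has a tight distribution. Let $\nu$ be tight for $\omega$, and let $T\ge\max\{\ell,2\}$. For every policy there is an instance with $O(\ell/\theta)$ equally popular queries, sizes i.i.d. from $\nu$, capacity $\ell+1/2$, and Bernoulli costs with means in $[1/4,3/4]$, on which*

$$\mathrm{Reg}(T)=\Omega(\Gamma).$$

*This holds even if the policy knows the sizes and popularities, observes costs on hits, and may choose any feasible cache in every round.*

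The proofs are in the Appendix.

**Corollary 4.** *Under Assumptions 1 and 2, the batch minimax regret is $\tilde\Theta(\Gamma)$. The same holds in the stream setting if $T\ge\ell^4$ or $\theta\ge(\ell/T)^{1/5}$. For $T\ge\ell^4$, we have $\Gamma=\Theta(\sqrt{\ell\,\omega(1/\ell)\,T})$.*

*Proof.* Concavity gives $\theta\ge\omega(1/\ell)\ge1/\ell$. If $T\ge\ell^4$, then $\Gamma\ge\sqrt T\ge\ell^2$. In that case (1) also gives $\theta\le\omega(2/\ell)\le2\omega(1/\ell)$. If $\theta\ge(\ell/T)^{1/5}$, then $\Gamma\ge\ell^{3/5}T^{2/5}$. Now apply Theorems 1–3. ∎

The two terms inside (1) correspond to two reasons why a difference in size may not help the learner. A relative difference below $1/\ell$ can be absorbed by unused capacity. A relative difference below $\sqrt{\ell/(\theta T)}$ is smaller than the error in estimating costs when $\ell/\theta$ queries share the traffic.

## 5 Examples

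Consider $\omega(z)=\min\{1,\alpha+\kappa z\}$ with $\alpha\ge0$ and $\kappa\ge1$. Put $b_1=\alpha+\kappa/\ell$ and $b_2=(\kappa^2\ell/T)^{1/3}$. Equation (1) becomes $\theta=\min\{1,b_1+b_2^{3/2}\theta^{-1/2}\}$, so $\theta$ is within a factor two of $\min\{1,b_1+b_2\}$. Hence

$$\Gamma=\Theta\Big(\min\big\{\sqrt{\ell T},\ \sqrt{(\alpha\ell+\kappa)T}+(\kappa\ell^2T)^{1/3}\big\}\Big).\tag{2}$$

### 5.1 Equal sizes

The point mass at $1$ is tight for $\omega\equiv1$. Thus equal sizes have minimax regret $\tilde\Theta(\sqrt{\ell T})$ in both settings. Up to logarithmic factors, no sizes satisfying Assumption 1 are harder.

### 5.2 Perturbed sizes

Let $S(q)=s_q(1+\sigma U_q)$, with arbitrary $s_q>0$, independent $U_q$ uniform on $[0,1]$, and $0<\sigma\le1$. A window $[(1-z)s,s]$ meets the support in an interval of length at most $2zs_q$. We may therefore take $\alpha=0$ and $\kappa=2/\sigma$. The distribution with $s_q=1$ is tight, so (2) gives the rate in the abstract. It has three regimes.

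| Horizon | Batch minimax regret, up to logarithmic factors |
|---|---|
| $\ell\le T\le\ell/\sigma^2$ | $\sqrt{\ell T}$ |
| $\ell/\sigma^2\le T\le\sigma\ell^4$ | $(\ell^2T/\sigma)^{1/3}$ |
| $T\ge\sigma\ell^4$ | $\sqrt{T/\sigma}$ |

The table assumes $\sigma\ge1/\ell$. For smaller $\sigma$, the rate is $\sqrt{\ell T}$ throughout.

It is essential that the values are fixed before the noise is drawn. Among sufficiently many queries with $s_q=1$, any desired number will have sizes in $[1,1+1/(2\ell)]$ with high probability. An adversary who saw the sizes could put all popularity on those queries and recover the equal-size problem at capacity $\ell+1/2$.

### 5.3 Integer token counts

Let $S(q)$ be uniform on $\{W_q,\dots,2W_q-1\}$, with integers $W_q\ge W$. We may take $\alpha=1/W$ and $\kappa=2$. After division by $W$, the distribution with $W_q=W$ is tight, since $\lfloor y\rfloor+1\ge(1+2y)/3$ for $y\ge0$. The batch minimax regret is therefore

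$$\tilde\Theta\big(\sqrt{(1+\ell/W)T}+(\ell^2T)^{1/3}\big).$$

## 6 Conclusion

When values are fixed before independent size noise is drawn, the noise reduces the effective number of cache entries from $\ell$ to $\theta\ell$. Up to logarithmic factors, lower confidence bounds attain this improvement in the batch setting, and in the stream setting for $T\ge\ell^4$. No policy does better in the worst case.

Two gaps remain. Our bounds differ by a factor $O(\log^2T)$. In addition, when $T<\ell^4$ and $\theta<(\ell/T)^{1/5}$, we do not know whether any extra term is needed in the stream setting.

## References

Anonymous. Harnessing query heterogeneity for cost-effective proactive caching in LLM inference. Manuscript under double-blind review, n.d.

B. Atalar, X. Liu, J. Zuo, S. Wang, W. Chen, and C. Joe-Wong. Continuous semantic caching for low-cost LLM serving. arXiv:2604.20021, 2026.

E. Balas and E. Zemel. An algorithm for large zero-one knapsack problems. *Operations Research*, 1980.

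M.-F. Balcan, T. Dick, and E. Vitercik. Dispersion for data-driven algorithm design, online learning, and private optimization. *FOCS*, 2018.

R. Beier and B. Vöcking. Random knapsack in expected polynomial time. *Journal of Computer and System Sciences*, 2004.

R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 2006.

M. P. Friedlander. Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584, 2026.

A. V. Goldberg and A. Marchetti-Spaccamela. On finding the exact solution of a zero-one knapsack problem. *STOC*, 1984.

A. Goldenshluger and A. Zeevi. Woodroofe's one-armed bandit problem revisited. *Annals of Applied Probability*, 2009.

S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.

A. Karlin, M. Manasse, L. Rudolph, and D. Sleator. Competitive snoopy caching. *Algorithmica*, 1988.

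B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*, 2015.

X. Liu, X. Dai, J. Zuo, S. Wang, C. Joe-Wong, J. C. S. Lui, and W. Chen. Offline learning for combinatorial multi-armed bandits. *ICML*, 2025.

K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.

H. Yang, H. Xie, D. Lian, and E. Chen. LLM cache bandit revisited: Addressing query heterogeneity for cost-effective LLM inference. arXiv:2509.15515, 2025.

B. Zhu, Y. Sheng, L. Zheng, C. Barrett, M. I. Jordan, and J. Jiao. On optimal caching and model multiplexing for large model inference. *NeurIPS*, 2023.

J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 2021.

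## Appendix A. Notation

Put

$$\beta=\sqrt{\ell/(\theta T)},\qquad \eta=\min\{1,1/\ell+\beta\},\qquad \phi=\theta/\eta.$$

Then $\theta=\omega(\eta)$. Also $\beta\le1$, since otherwise (1) gives $\theta=1$ and hence $\ell>T$. Thus $\eta\ge\max\{1/\ell,\beta\}$. Concavity gives $\omega(cz)\le c\,\omega(z)$ for $c\ge1$. Consequently,

$$\omega(z)\le\theta+\phi z,\qquad 1\le\phi\le\theta\ell,\qquad \ell\le\ell/\eta\le\Gamma,\qquad \theta/\ell\ge1/T.\tag{3}$$

Let $\mathcal U$ be the set of numbers $u\in\{1,\frac12,\frac14,\dots\}$ with $u>\theta/\ell$. *Class $u$* consists of the queries with $u/2<v(q)\le u$. The classes do not depend on the sizes.

Class $u$ has at most $2/u$ members, and all classes together have at most $2T$. A query in no class has value at most $\theta/\ell$. Moreover,

$$|\mathcal U|\le\Lambda,\qquad \sum_{u\in\mathcal U}\sqrt u\le4,\qquad \sum_{u\in\mathcal U}u^{-1/2}\le4\sqrt{\ell/\theta},\qquad \sum_{i\le\ell}\frac1i\le\Lambda.\tag{4}$$

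## Appendix B. The structure of nearly optimal caches

The *density* of $q$ is $\rho(q)=v(q)/S(q)$. For a class $u$, let $D$ be the set of its members in $\mathcal M^*$. List them as $p_1,p_2,\dots$ with densities $\rho_1\le\rho_2\le\cdots$. Let $D_k=\{p_1,\dots,p_k\}$, and put $d_u=24\theta/u+\Lambda$.

### B.1 Densities are spread out

**Lemma 1.** *There is an event $\mathcal E$, determined by the sizes and of probability at least $1-1/T$, on which every class satisfies*

$$1-\frac{\rho_i}{\rho_j}\ge\frac{(j-i)u}{24\phi}\qquad\text{whenever } j-i\ge d_u.\tag{5}$$

*Proof.* Fix a query $q$ in class $u$ and an integer $d$ with $d_u\le d\le2/u$. Let $z=du/(24\phi)\le1/12$, and condition on $S(q)$.

Another member $p$ of the class has density in $[\rho(q),\rho(q)/(1-z)]$ exactly when $S(p)\in[(1-z)s,s]$, where $s=v(p)/\rho(q)$. These events are independent, and each has probability at most $\theta+\phi z\le du/12$. The probability that at least $d$ of them occur is at most

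$$\Big(\frac{2e}{ud}\Big)^d\Big(\frac{du}{12}\Big)^d\le2^{-d}.$$

Let $\mathcal E$ be the event that this happens for no pair $(q,d)$. Its complement has probability at most $4T\,2^{-\Lambda}\le1/T$. Taking $q=p_i$ and $d=j-i$ gives (5). ∎

### B.2 The core is small

Put $\gamma=\eta/100$. For $0\le k\le|D|$, define

$$g(k)=\min\{\Delta(\mathcal M):\mathcal M\in\mathfrak J,\ \mathcal M\cap D_k=\emptyset\},\qquad K_u=\max\{k:g(k)\le u(1+\gamma k)\}.$$

The maximum exists because $g(0)=0$. We think of $D_{K_u}$ as the core of the class: it is the longest prefix that can be given up cheaply.

**Lemma 2.** *For every class,* $\mathbb E[K_u\mathbf 1_{\mathcal E}]=O\big(\Lambda+\sqrt{\phi/u}+\Lambda\theta/u\big)$.

*Proof.* Write $K=K_u$ and $k_0=600(\Lambda+\theta/u+\sqrt{\phi/u})$. Fix an integer $k\ge k_0$. Suppose that $\mathcal E$ holds and $K\ge k$. Set

$$\delta=u(1+\gamma K),\qquad x=\frac{Ku}{32},\qquad z=\frac{\delta+2u}{x}=\frac{96}K+32\gamma,\qquad z_k=\frac{96}k+\frac\eta3.$$

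Then $z\le z_k\le1/2$, so $\delta+2u\le x/2$. Choose a feasible $\mathcal M$ that is disjoint from $D_K$ and has $\Delta(\mathcal M)\le\delta$.

Let $r=\lfloor K/3\rfloor\ge K/4$. Let $A^-$ and $A^+$ consist of the first and last $r$ members of $D_K$, respectively. Each has value at least $ru/2\ge4x$. Densities in $A^-$ are at most $\lambda^-=\rho_r$, and densities in $A^+$ are at least $\lambda^+=\rho_{K-r+1}$. Since $K/3\ge d_u$, inequality (5) gives

$$1-\frac{\lambda^-}{\lambda^+}\ge\frac{Ku}{72\phi}>z.\tag{6}$$

For the last inequality, $K\ge600\,\theta/u$ gives $Ku/(144\phi)>32\gamma$, and $K\ge600\sqrt{\phi/u}$ gives $Ku/(144\phi)>96/K$.

*Step 1: two exchanges.* For every $y\ge0$ there is a set $A\subseteq A^+$ with

$$S(A)\le y,\qquad v(A)\ge\min\{\lambda^+y-u,\ 4x\}.\tag{7}$$

To obtain it, add members of $A^+$ until all are used or the next one does not fit.

Now let $B\subseteq\mathcal M\setminus\mathcal M^*$ be nonempty. We claim that

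$$\lambda^-S(B)\ge\min\{v(B)-u,\ 4x\}.\tag{8}$$

If $S(B)>S(A^-)$, then $\lambda^-S(B)\ge v(A^-)\ge4x$. Otherwise, let $A$ be the shortest prefix of $A^-$ with $S(A)\ge S(B)$. Then $v(A)\le\lambda^-S(B)+u$. The cache $(\mathcal M^*\setminus A)\cup B$ is feasible, so $v(B)\le v(A)$. This proves (8).

We also claim that

$$v(B)\le2x\quad\Longrightarrow\quad\lambda^+S(B)\le v(B)+\delta+u.\tag{9}$$

In $\mathcal M$, replace $B$ by the set from (7) with $y=S(B)$. This raises the value by at most $\delta$. Hence $\min\{\lambda^+S(B)-u,4x\}\le v(B)+\delta<4x$, which proves (9).

*Step 2: a query of large value is involved.* If some $B\subseteq\mathcal M\setminus\mathcal M^*$ had $x\le v(B)\le2x$, then (8) and (9) would give

$$\frac{\lambda^-}{\lambda^+}\ge\frac{v(B)-u}{v(B)+\delta+u}\ge1-z,$$

contrary to (6). On the other hand, $v(\mathcal M\setminus\mathcal M^*)\ge v(D_K)-\delta\ge x$. If every member of $\mathcal M\setminus\mathcal M^*$ had value below $x$, adding them one at a time would produce such a set $B$.

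Therefore some $b\in\mathcal M\setminus\mathcal M^*$ has $v(b)\ge x$, and hence $v(b)>2x\ge ku/16$. By (8), $\lambda^+S(b)\ge\lambda^-S(b)\ge x$.

*Step 3: the size of $b$ is close to a threshold.* Let $F_b(y)$ be the largest value of a subset of $\mathcal Q\setminus\{b\}$ of size at most $y$, with $F_b(y)=-\infty$ for $y<0$. Consider the condition

$$v(b)+F_b(M-s)>F_b(M).\tag{10}$$

Let $\tau_b$ be the supremum of the numbers $s>0$ that satisfy it, or zero if there are none. The condition is preserved when $s$ decreases. For each fixed query $b$, the threshold $\tau_b$ depends only on the other sizes.

Since $b\notin\mathcal M^*$, we have $F_b(M)=v(\mathcal M^*)$. Thus (10) fails at $s=S(b)$.

Next apply (7) with $y=z_kS(b)$. The resulting set $A$ has value at least $\min\{zx-u,4x\}>\delta$. The set $(\mathcal M\setminus\{b\})\cup A$ then shows that (10) holds at $s=(1-z_k)S(b)$. We conclude that

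$$\tau_b\le S(b)\le\tau_b/(1-z_k).\tag{11}$$

*Step 4: union bound.* For a fixed query $b$, condition on the other sizes. Assumption 2 bounds the probability of (11) by $\omega(z_k)\le2\theta+96\phi/k$. At most $16/(ku)$ queries have value above $ku/16$, and this set is deterministic. Hence

$$\Pr[\mathcal E,\ K\ge k]\le\frac{16}{ku}\Big(2\theta+\frac{96\phi}k\Big).$$

Summing over $k_0\le k\le\ell$ gives $\mathbb E[K\mathbf 1_{\mathcal E}]\le k_0+O(\Lambda\theta/u)+O(\phi/(uk_0))$, which is the stated bound. ∎

### B.3 Omissions outside the core

A query outside the core may still be cheap to omit on its own. The next lemma limits how many such queries can be omitted together.

**Lemma 3.** *Assume $\mathcal E$. Fix a class $u$ and put $K'_u=2K_u+d_u$. For every feasible $\mathcal M$, the set $A=D\setminus\mathcal M$ satisfies at least one of*

$$\text{(i)}\quad v(A)\le\frac{2\Delta(\mathcal M)}\gamma,\qquad\qquad\text{(ii)}\quad\sum_{i>K'_u:\ p_i\in A}i\le\frac{96\phi}u\Big(1+\frac{\Delta(\mathcal M)}u\Big).$$

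*Proof.* We may assume that $A\ne\emptyset$. Let $k$ be the least index with $S(D_k)\ge S(A)$. The cache $(\mathcal M\cup A)\setminus D_k$ is feasible and avoids $D_k$, so

$$\Delta(\mathcal M)\ge g(k)+v(A)-v(D_k).\tag{12}$$

Let $h(q)=v(q)-\rho_kS(q)$. This function is nonpositive on $D_{k-1}$ and nonnegative on the rest of $D$. Since $S(A)>S(D_{k-1})$,

$$v(A)-v(D_{k-1})\ge h(A)-h(D_{k-1})\ge\sum_{q\in A}h(q)_+.$$

Combining this with (12) gives

$$\Delta(\mathcal M)+u\ge g(k)+\sum_{q\in A}h(q)_+.\tag{13}$$

Suppose that $k>K_u$. Then (13) and the definition of $K_u$ give $\Delta(\mathcal M)\ge\gamma uk$. Inequality (12) gives $v(A)\le uk+\Delta(\mathcal M)$, so (i) holds.

Suppose that $k\le K_u$. For $i>K'_u$ we have $i-k\ge\max\{d_u,i/2\}$. By (5),

$$h(p_i)=v(p_i)\Big(1-\frac{\rho_k}{\rho_i}\Big)\ge\frac{iu^2}{96\phi}.$$

Substituting this into (13) gives (ii). ∎

**Lemma 4.** *There is a random variable $Z\ge0$, determined by the sizes, with $\mathbb E[Z\mathbf 1_{\mathcal E}]=O(\Lambda^{3/2}\Gamma)$ and the following property. Take any feasible caches $\mathcal M_1,\dots,\mathcal M_T$. Let $R=\sum_t\Delta(\mathcal M_t)$, and let $m(q)$ be the number of these caches that omit $q$. On $\mathcal E$,*

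$$\sum_{q\in\mathcal M^*}\sqrt{v(q)m(q)}\le Z+54\sqrt{\Lambda\Gamma R}.$$

*Proof.* Queries in no class contribute at most $\ell\sqrt{\theta T/\ell}=\Gamma$. In class $u$, the queries $p_i$ with $i\le K'_u$ contribute at most $K'_u\sqrt{uT}$.

For each remaining query write $m=m_1+m_2$, where $m_1$ counts its omissions in rounds that satisfy (i) for its class. We use $\sqrt m\le\sqrt{m_1}+\sqrt{m_2}$.

Within each class, $\sum v(q)m_1(q)\le2R/\gamma$. By Cauchy–Schwarz, (3) and (4), the total over all classes satisfies

$$\sum\sqrt{v(q)m_1(q)}\le\sqrt{2\ell|\mathcal U|R/\gamma}\le\sqrt{200\Lambda\Gamma R}.$$

The other rounds satisfy (ii). Within class $u$, Cauchy–Schwarz gives

$$\sum_{i>K'_u}\sqrt{u\,m_2(p_i)}\le\Big(\sum_{i\le\ell}\frac1i\Big)^{1/2}\Big(u\sum_{i>K'_u}i\,m_2(p_i)\Big)^{1/2}\le\sqrt{96\Lambda\phi\,(T+R/u)}.$$

By (4) and $\phi\ell/\theta=\ell/\eta\le\Gamma$, these terms sum to at most $\Lambda\sqrt{96\Lambda\phi T}+4\sqrt{96\Lambda\Gamma R}$. The claimed inequality therefore holds with

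$$Z=\Gamma+\Lambda\sqrt{96\Lambda\phi T}+\sum_{u\in\mathcal U}K'_u\sqrt{uT}.$$

The second term is $O(\Lambda^{3/2}\Gamma)$ because $\phi\le\theta\ell$. By Lemma 2, (3) and (4), the expectation of the last term on $\mathcal E$ is

$$O\Big(\sqrt T\sum_{u\in\mathcal U}\big(\Lambda\sqrt u+\sqrt\phi+\Lambda\theta/\sqrt u\big)\Big)=O(\Lambda\Gamma).\qquad∎$$

## Appendix C. Proofs of Theorems 1 and 2

**Lemma 5.** *For either algorithm, there is an event $\mathcal F$ of probability at least $1-2/T$ on which, for all $q$ and $2\le t\le T$,*

$$0\le v(q)-I_t(q)\le16\sqrt{\Lambda v(q)/n_{t-1}(q)}.\tag{14}$$

*Proof.* Fix $q$. Let $X_t$ be the cost of round $t$ if $q_t=q$, and zero otherwise. The cache is chosen before each round. Hence the values of $X_t$ in the rounds with $q\notin\mathcal M_t$ form an initial segment of an i.i.d. sequence in $[0,1]$ with mean $v(q)$.

Let $Y$ be the sum of the first $n$ terms of this sequence, and let $\mu=nv(q)$. Bernstein's inequality gives $|Y-\mu|\le\sqrt{2\mu\Lambda}+2\Lambda/3$ with probability at least $1-2e^{-\Lambda}$. This implies

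$$|\sqrt Y-\sqrt\mu|\le2\sqrt\Lambda.\tag{15}$$

Indeed, an upward violation would give $Y-\mu>4\sqrt{\mu\Lambda}+4\Lambda$. A downward violation would give $\mu>4\Lambda$ and $\mu-Y>2\sqrt{\mu\Lambda}$.

Take a union bound over $n\le T$ and the at most $T^3$ queries with $P(q)\ge T^{-3}$. The failure probability is at most $1/T$.

The probability that some other query is requested twice is at most $\sum_{P(q)<T^{-3}}T^2P(q)^2\le1/T$. If none is, these queries have $Y,\mu\le1$ throughout, and (15) holds for them too.

By (15), the quantity $(\sqrt Y-2\sqrt\Lambda)_+^2/n$ lies between $v(q)-8\sqrt{\Lambda v(q)/n}$ and $v(q)$. The schedule ensures that the count at the latest refresh is at least $n_{t-1}(q)/4$. This gives (14). ∎

**Lemma 6.** *Let $L=\sum_t(G_t-I_t(\mathcal M_t))$. For either algorithm,*

$$\mathrm{Reg}(T)\le2\,\mathbb E[L\mathbf 1_{\mathcal F}]+O(\Lambda^2\Gamma).$$

*Proof.* On $\mathcal F$ we have $I_t\le v$. Since $I_t(\mathcal M^*)\le G_t$, it follows that

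$$\Delta(\mathcal M_t)\le G_t-I_t(\mathcal M_t)+\sum_{q\in\mathcal M^*\setminus\mathcal M_t}\big(v(q)-I_t(q)\big).$$

In round one, the last sum is at most $1$. Over the later rounds that omit $q$, the count $n_{t-1}(q)$ takes the values $1,\dots,m(q)-1$. On $\mathcal E\cap\mathcal F$, inequality (14) and Lemma 4 therefore give

$$R\le L+1+32\sqrt\Lambda\sum_{q\in\mathcal M^*}\sqrt{v(q)m(q)}\le L+1+32\sqrt\Lambda\,Z+1728\,\Lambda\sqrt{\Gamma R}.$$

The last term is at most $R/2+O(\Lambda^2\Gamma)$. Rearrange and take expectations, using $L\ge0$ and the bound on $\mathbb E[Z\mathbf 1_{\mathcal E}]$. The complement of $\mathcal E\cap\mathcal F$ contributes at most $3$, because $R\le T$. ∎

**Number of oracle calls.** Let $\tau$ be a power of two. A query with $n_\tau(q)\ge\tau/2$ cannot trigger a refresh between times $\tau$ and $2\tau$. Every other query was cached in more than half of the first $\tau$ rounds, so there are at most $2\ell$ of them. Each triggers at most $\log_4T$ refreshes, since its count starts at $1$ and more than quadruples each time. Summing over $\tau$ gives $O(\ell\log^2T)$ refreshes for either algorithm.

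**Proof of Theorem 1.** Algorithm 1 has $L=0$, so Lemma 6 gives the bound. ∎

**Proof of Theorem 2.** The algorithm stores only the arriving query and keeps the cache inside a feasible recommendation. It therefore obeys the stream constraint. We may assume that $n_0<T$, since otherwise the regret is at most $n_0$.

Let $\hat{\mathcal M}_t$ be the recommendation after Step 2 of round $t$. Let $H$ be the number of recommendations adopted. While one recommendation is in force, the gaps $G_t-I_t(\hat{\mathcal M}_t)$ sum to less than $\ell$. On $\mathcal F$, therefore,

$$L\le n_0+\ell H+\sum_{t>n_0}P(\hat{\mathcal M}_t\setminus\mathcal M_t).$$

The expectation of the last sum equals the expected number of insertions. There are at most $\min\{\ell H,T\}$ insertions. Hence

$$\mathbb E[L\mathbf 1_{\mathcal F}]\le n_0+2\ell\,\mathbb E[H\mathbf 1_{\mathcal F}]+2.\tag{16}$$

We bound $H$ in two ways. First, a new recommendation has gap zero until the next refresh. Thus $\ell H=O(\ell^2\log^2T)$. This suffices when $\ell^2\le\ell^{3/5}T^{2/5}$.

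In the other case, $n_0\ge\ell^{3/5}T^{2/5}$. Suppose that a recommendation is adopted in round $s$ and replaced in round $s'$. Indices never decrease, so each of the $s'-s$ intervening additions to the counter is at most $G_{s'}-G_s$. Therefore $(s'-s)(G_{s'}-G_s)\ge\ell$.

On $\mathcal F$, inequality (14) and Cauchy–Schwarz give

$$G_T-G_{n_0+1}\le v(\mathcal M^*)-I_{n_0+1}(\mathcal M^*)\le16\sqrt{\Lambda\ell/n_0}.$$

A second application of Cauchy–Schwarz, over the $H-1$ replaced recommendations, yields

$$\ell(H-1)\le\sqrt{\ell T\,(G_T-G_{n_0+1})}\le4\Lambda^{1/4}\ell^{3/5}T^{2/5}.$$

In both cases, (16) and Lemma 6 complete the proof. ∎

## Appendix D. Proof of Theorem 3

**A tight distribution exists.** Let $\xi\in[0,1)$ have distribution function $\omega$, and put $S=1/(1-\xi)$. The event $(1-z)s\le S\le s$ confines $\xi$ to an interval of length at most $z$. By concavity, its probability is at most $\omega(z)$. Also, $\Pr[S\le1+z]=\omega(z/(1+z))\ge\omega(z)/2$ for $z\in[0,1]$.

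**The instances.** Fix a tight distribution $\nu$. Let $a=10^{-13}$; we have not tried to optimize constants. Set

$$\varepsilon=a\beta,\qquad N=\Big\lceil\frac{1200\,\ell}{a\theta}\Big\rceil,\qquad M=\ell+\frac12.$$

Take $N$ equally popular queries with sizes i.i.d. from $\nu$. All sizes are at least $1$, so Assumption 1 holds.

Draw independent uniform signs $\chi_q\in\{-1,1\}$, independently of the sizes. Query $q$ has Bernoulli costs with mean $1/2+\varepsilon\chi_q$. It suffices to bound the regret averaged over the signs. Some fixed sign vector, which does not depend on the sizes, then attains the bound.

**A typical draw of sizes.** Call a query *short* if $S(q)\le1+a\eta/24$, and *long* if $S(q)>1+8\eta$.

By tightness and concavity, a query is short with probability at least $a\theta/72$. The expected number of short queries is thus at least $16\ell$. By Chebyshev's inequality, there are at least $2\ell$ with probability at least $3/4$.

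A query is not long with probability at most $\omega(8\eta)\le8\theta$. By Markov's inequality, at most $32N\theta\le76800\,\ell/a$ queries are not long, with probability at least $3/4$.

Both events hold together with probability at least $1/2$. Until the final step, we condition on sizes for which both hold.

**The value of the optimum.** Let $k=\min\{\ell,\lfloor M/(1+a\eta/24)\rfloor\}$, so that any $k$ short queries fit. Using $M\le3\ell/2$ and $\eta\le1/\ell+\beta$, we obtain

$$\frac M{1+a\eta/24}\ge\ell+\frac12-\frac{a\eta\ell}{16}\ge\ell+\frac14-y,\qquad\text{where } y=\frac{\varepsilon\ell}{16}.$$

If $y\le1/4$, then $k=\ell$. Otherwise $k\ge\ell-y-3/4\ge\ell-4y$. In both cases, $k\ge\ell(1-\varepsilon/4)$.

Form $k$ disjoint pairs of short queries, and cache a member with the larger sign from each pair. The larger of two independent uniform signs has mean $1/2$. Hence

$$N\,\mathbb E\,v(\mathcal M^*)\ge\frac{k(1+\varepsilon)}2\ge\frac\ell2+\frac{\varepsilon\ell}4.\tag{17}$$

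**The value of the learner's cache.** Suppose that $|\mathcal M_t|=\ell-d$, where $d\ge0$. Feasibility gives $\sum_{q\in\mathcal M_t}(S(q)-1)\le d+1/2$. The cache therefore contains at most $(d+1/2)/(8\eta)$ long queries.

Since $\varepsilon\le\eta$ and $1/\eta\le\ell$, the terms $\varepsilon\chi_q$ of these long queries sum to at most $d/8+\varepsilon\ell/16$. The constant parts of the mean costs sum to $\ell/2-d/2$. It follows that

$$N\,v(\mathcal M_t)\le\frac\ell2+\frac{\varepsilon\ell}{16}+\varepsilon\sum_{q\text{ not long}}\chi_q\mathbf 1\{q\in\mathcal M_t\}.\tag{18}$$

Fix $q$ and all other signs. Compare the two distributions of the complete sequence of arrivals and costs under $\chi_q=1$ and $\chi_q=-1$. Their Kullback–Leibler divergence is

$$\frac TN\cdot2\varepsilon\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le\frac{16\varepsilon^2T}N.$$

Pinsker's inequality now gives

$$\mathbb E\big[\chi_q\mathbf 1\{q\in\mathcal M_t\}\big]\le2\varepsilon\sqrt{T/N}\le a^{3/2}.$$

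The sum in (18) thus has expectation at most $76800\sqrt a\,\ell\le\ell/16$. Comparing with (17), we find that $\mathbb E\,\Delta(\mathcal M_t)\ge\varepsilon\ell/(8N)$ in every round.

**Averaging over sizes.** For all other draws of the sizes, $\Delta(\mathcal M_t)$ is nonnegative. The regret averaged over signs and sizes is therefore at least

$$\frac12\cdot\frac{T\varepsilon\ell}{8N}\ge\frac{a^2}{38400}\,T\beta\theta=\frac{a^2}{38400}\,\Gamma.\qquad∎$$
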